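# A Cube-Root Law for Comparing Positive Semidefinite Matrices from Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many matrix–vector products (matvecs) are needed to compare two $n\times n$ positive semidefinite matrices $A$ and $B$ in exact arithmetic. The fidelity, the squared Bures–Wasserstein (Fréchet) distance and the trace distance can each be estimated to additive error $\varepsilon\operatorname{tr}(A+B)$ with $\tilde O((n/\varepsilon^2)^{1/3})$ matvecs. No assumption on rank, conditioning or commutativity is needed. For unnormalized inputs and $\varepsilon$ between $1/n$ and a small constant, we prove a matching lower bound against all adaptive randomized algorithms.

The exponent $1/3$ is a general phenomenon. Consider a functional of several positive semidefinite matrices that is orthogonally invariant, additive over direct sums, homogeneous of degree one and bounded by a multiple of the trace. At small fixed accuracy, every nonlinear such functional needs $\tilde\Omega(n^{1/3})$ matvecs. This many suffice under two dimension-free regularity conditions, while discontinuous functionals need $\tilde\Omega(n)$.

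## 1 Introduction

Large positive semidefinite (psd) matrices are often computed in order to be compared with each other. The usual measures of comparison are traces of expressions in two or more matrices.

- **Fréchet distance.** The squared Wasserstein distance between centered Gaussians with covariances $A$ and $B$ is
$$\mathrm{BW}^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\,\mathrm{Fid}(A,B),\qquad \mathrm{Fid}(A,B)=\operatorname{tr}\big((A^{1/2}BA^{1/2})^{1/2}\big).$$
Here $\mathrm{Fid}$ is the *fidelity* (Bhatia et al., 2019). This is the expensive term in the FID score for generative models (Heusel et al., 2017).
- **Trace distance.** The nuclear norm $\|A-B\|_1$ governs how well two quantum states can be told apart.
- **Divergences and means.** Rényi divergences, the Jensen–Shannon divergence and traces of matrix means are built from expressions of the same kind.

Suppose the matrices are available only through matvecs. The natural plan is to combine them into one matrix, such as $A-B$ or $A^{1/2}BA^{1/2}$, and then estimate a spectral sum of that matrix.

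Anonymous (2026) accelerate the second step for increasing concave functions, and ask which other problems admit such an acceleration. For the square root on an arbitrary spectrum, their degree parameter is of order $n/\varepsilon$, so their bound does not improve on reading the matrix. The deflated Krylov method of Musco et al. (2018) estimates $\|A-B\|_1$ to fixed accuracy with $\tilde O(\sqrt n)$ matvecs. For the fidelity, we know of no earlier worst-case bound of $o(n)$.

We show that combining the matrices discards useful information, and that the correct exponent is $1/3$.

### 1.1 Contributions

The fidelity and the trace distance are both nuclear norms of a symmetric matrix $H$ that is *dominated* by an accessible psd matrix $G$, meaning $-G\preceq H\preceq G$. The nuclear norm is an integral of the resolvents $(\eta+iH)^{-1}$, which are expensive to apply when $\eta$ is small. Our algorithm rests on one observation:

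> Replacing $\eta+iH$ by $\eta+\varepsilon G+iH$ changes the answer by only $\tilde O(\varepsilon\operatorname{tr}G)$, and it makes $G+\eta/\varepsilon$ a good preconditioner.

The indefinite system then reduces to about $1/\varepsilon$ positive definite systems, where Chebyshev iteration gains a square root. After a rank-$r$ Nyström approximation, each of those costs at most about $\sqrt{n/r}$ matvecs. Balancing $r$ against $\varepsilon^{-1}\sqrt{n/r}$ gives $r=(n/\varepsilon^2)^{1/3}$.

#### 1.1.1 Summary of results

All errors are additive, measured in units of the total trace of the input. The lower bounds concern inputs whose traces are not known in advance.

1. **Fidelity and trace distance.** Their matvec complexity is $\tilde\Theta((n/\varepsilon^2)^{1/3})$ for $1/n\le\varepsilon\le\varepsilon_0$, and the same holds for $\mathrm{BW}^2$ (Theorem 3.1). Access to $A-B$ alone forces $\tilde\Omega(\sqrt{n/\varepsilon})$ products for the trace distance (Remark 5.3), so the speedup requires separate access.
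2. **A general law.** At small fixed accuracy, linear trace functionals cost $O(1)$, nonlinear regular ones cost $\tilde\Theta(n^{1/3})$, and discontinuous ones cost $\tilde\Theta(n)$ (Definition 4.1 and Theorem 4.2). The regular class includes Rényi traces, the Jensen–Shannon divergence and the value of the state discrimination semidefinite program. The geometric mean is discontinuous.

### 1.2 Related work

**Spectral sums.** We use Girard–Hutchinson estimation, Hutch++ (Meyer et al., 2021) and Nyström approximation (Frangella et al., 2023) as subroutines. Balancing the rank of a deflation against the cost of the later samples follows Musco et al. (2018) and Anonymous (2026).

**Comparing two matrices.** Mathiasen & Hvilshøj (2020) speed up the Fréchet distance when one covariance has low rank. Quantum algorithms for distinguishability measures, such as those of Patel (2026), use a different oracle.

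**Algorithmic tools.** Adding absorption to an indefinite system is familiar from Helmholtz solvers (Erlangga et al., 2004). Preconditioning by the Hermitian part is due to Concus & Golub (1976) and Widlund (1978). Our general upper bound uses pinching (Hayashi, 2002) with random spectral thresholds, a device that goes back to Connes (1976).

**Lower bounds.** Braverman et al. (2020) exploit ensembles whose conditional law after a query is explicit. Dereziński et al. (2026) turn polynomial inapproximability into lower bounds for spectral sums in sufficiently large dimension. We need a version in which only $\tilde O(q)$ auxiliary eigenvalues are spent to defeat $q$ queries, and we prove one in Section 5. It combines moment matching (as in Wu & Yang, 2016) with the recursive structure of Haar unitaries (Neretin, 2002; Bourgade et al., 2008).

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and nuclear norms. A scalar added to a matrix denotes that multiple of the identity. For a tuple $\mathcal A=(A_1,\dots,A_k)$, put $\|\mathcal A\|_1=\sum_i\|A_i\|_1$. Tildes in asymptotic notation hide powers of $\log\Lambda$, where $\Lambda=n/\varepsilon$. The constants $c$ and $C$ may change from line to line.

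The inputs are real psd $n\times n$ matrices. A matvec returns $A_iv$ for a chosen $i$ and $v\in\mathbb R^n$, so a complex vector costs two matvecs. Algorithms are adaptive and randomized, use exact arithmetic, and are told nothing about the input except $n$. Let $Q_F(n,\varepsilon)$ be the least number of matvecs with which an algorithm can return, on every input, an estimate satisfying
$$|\widehat F-F(\mathcal A)|\le\varepsilon\|\mathcal A\|_1\quad\text{with probability at least }2/3 .$$

**Imported Theorem 2.1** (Nyström approximation; Frangella et al., 2023). *Let $A$ be psd and $2\le r\le n/2$. The Gaussian Nyström approximation $\widehat A$ built from $2r-1$ matvecs has rank below $2r$ and satisfies*
$$\mathbb E\|A-\widehat A\|\le 3\lambda_r(A)+\frac{4e^2}{r}\sum_{j\ge r}\lambda_j(A)\le\frac{33\operatorname{tr}A}{r}.$$

**Imported Theorem 2.2** (Trace estimators). *Let $M$ be a real square matrix with best rank-$r$ approximation $[\![M]\!]_r$.*

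*(a) The Girard–Hutchinson estimator with $\ell$ Gaussian probes has expected absolute error at most $\sqrt{2/\ell}\,\|M\|_F$.*

*(b) Hutch++ uses $O(r)$ products with $M$ and has expected absolute error $O(r^{-1/2}\|M-[\![M]\!]_r\|_F)$.*

Part (b) does not need symmetry. It is part (a) applied to the residual of the Gaussian range finder (Halko et al., 2011, Thm. 10.5).

We also use the following classical facts about polynomials of degree at most $t$ (see, e.g., Trefethen, 2019).

- **Markov and Bernstein.** A polynomial bounded by $1$ on $[-1,1]$ has derivative at most $t^2$ there. A trigonometric polynomial bounded by $1$ has derivative at most $t$.
- **Growth.** A polynomial bounded by $1$ on $[-1,1]$, or on the unit disk, is $O(1)$ within distance $2/t^2$ of that set.
- **Poles.** Let $0<\gamma\le1$. The function $1/(y-w)$ is approximable within $\rho\le1/2$ on $[-1,1]$ with degree $O(\gamma^{-1/2}\log\frac1{\gamma\rho})$ if $w\ge1+\gamma$, and with degree $O(\gamma^{-1}\log\frac1{\gamma\rho})$ if $w=\pm i\gamma$.

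## 3 Fidelity and trace distance

**Theorem 3.1** (Complexity of comparing two matrices). *Let $F(A,B)$ be $\mathrm{Fid}(A,B)$, $\mathrm{BW}^2(A,B)$ or $\|A-B\|_1$. Let $n\ge2$ and $r=\lceil(n/\varepsilon^2)^{1/3}\rceil$.*

*(a) For $0<\varepsilon\le1/2$, we have $Q_F(n,\varepsilon)=\tilde O(r)$. The algorithm uses $\tilde O(nr^2)$ further arithmetic operations.*

*(b) There are absolute constants $c,\varepsilon_0>0$ such that $Q_F(n,\varepsilon)\ge c\,r/\log^2n$ whenever $1/n\le\varepsilon\le\varepsilon_0$.*

This section proves (a), and Section 5 proves (b). If $r>n/4$, we read both matrices. Otherwise $r^2\ge n/(r\varepsilon^2)$ gives $r\ge1/\varepsilon$. Hutch++ then estimates $\operatorname{tr}(A+B)$ within the budget, so $\mathrm{BW}^2$ reduces to $\mathrm{Fid}$.

### 3.1 Ingredient 1: Domination

We start with three preprocessing steps.

1. Using $O(1)$ probes, rescale so that $\operatorname{tr}(A+B)\in[1/4,1/2]$. If the probes return zero, output zero.
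2. Add $\varepsilon^2/n$ to both matrices. This leaves $A-B$ unchanged. It moves each square root by at most $\varepsilon$ in Frobenius norm, so it changes $\mathrm{Fid}=\|A^{1/2}B^{1/2}\|_1$ by $O(\varepsilon)$.
3. Form Nyström approximations of rank $O(r)$ with $\|A-\widehat A\|+\|B-\widehat B\|\le\sigma/4$, where $\sigma=C/r$.

With suitable constants, these steps succeed with probability $0.9$, and we condition on success.

Let $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$, and define the following matrices.

| Target | $G$ | $K$ | $\Gamma$ | $H=\Gamma K\Gamma^{-1}$ |
|---|---|---|---|---|
| trace distance | $A+B$ | $A-B$ | $I$ | $A-B$ |
| twice the fidelity | $A\oplus B$ | $JG$ | $G^{1/2}$ | $G^{1/2}JG^{1/2}$ |

In both rows the target equals $\|H\|_1$, the matrix $\Gamma$ commutes with $G$, and
$$-G\preceq H\preceq G,\qquad \|H\|_1\le\operatorname{tr}G\le1,\qquad G\succeq\varepsilon^2/n. \tag{1}$$
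We can apply $G$ and $K$ with $O(1)$ matvecs. The algorithm never applies $\Gamma$.

### 3.2 Ingredient 2: Damping

**Lemma 3.2** (Quadrature). *Let $0<h\le1$, $0<a<b$ and $\eta_j=e^{jh}$. For every real $x$,*
$$\frac{2h}{\pi}\sum_{a\le\eta_j\le b}\frac{\eta_jx^2}{\eta_j^2+x^2}=|x|+O\big(e^{-\pi^2/h}|x|+a+x^2/b\big).$$

*Proof.* For $x\ne0$, the summand is $\frac12|x|\operatorname{sech}(jh-\log|x|)$. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$. By Poisson summation, the sum over all $j\in\mathbb Z$ gives $|x|(1+O(e^{-\pi^2/h}))$. The omitted summands are at most $\min\{\eta_j,x^2/\eta_j\}$, and these bounds form two geometric series. ∎

Define
$$N=\varepsilon G+iK,\qquad N_0=\Gamma N\Gamma^{-1}=\varepsilon G+iH,\qquad \Phi(\eta)=\operatorname{Re}\operatorname{tr}\big(\eta N(\eta+N)^{-1}\big).$$
The Hermitian part of $N_0$ is psd, so $\|(\eta+N_0)^{-1}\|\le1/\eta$ for all $\eta>0$.

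**Lemma 3.3** (Damping is harmless). *With $h=1/\log\Lambda$,*
$$\|H\|_1=\frac{2h}\pi\sum_{\varepsilon/n\le\eta_j\le1/\varepsilon}\Phi(\eta_j)+O(\varepsilon\log\Lambda). \tag{2}$$

*Proof.* The resolvent identity gives
$$\eta N_0(\eta+N_0)^{-1}-\eta\, iH(\eta+iH)^{-1}=\eta^2(\eta+N_0)^{-1}\,\varepsilon G\,(\eta+iH)^{-1}.$$
The right side has nuclear norm at most $\varepsilon$. Hence $\Phi(\eta)$ is within $\varepsilon$ of $\sum_\lambda\eta\lambda^2/(\eta^2+\lambda^2)$, where $\lambda$ runs over the eigenvalues of $H$. The weights in (2) sum to $O(\log\Lambda)$. Apply Lemma 3.2 to each eigenvalue and use (1). ∎

### 3.3 Ingredient 3: Nested solves

Say that a matrix $M$ *has cost $c$* if the following holds for each fixed $a>0$. After a setup of $\tilde O(r)$ matvecs, we can apply one fixed matrix within spectral distance $\Lambda^{-a}$ of $M$ to any vector, using $\tilde O(c)$ matvecs per vector.

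**Lemma 3.4** (Cost of solves).

*(a) Let $G$ be any psd matrix with $\|G\|\le1$ that can be applied with $O(1)$ matvecs. Suppose we know a matrix of rank $O(r)$ within $\sigma/2$ of $G$. If $\mu$ and $1/\mu$ are at most $\Lambda^{O(1)}$, then $(G+\mu)^{-1}$ and $(G+\mu)^{\pm1/2}$ have cost $1+\sqrt{\sigma/\mu}$.*

*(b) For $\varepsilon/n\le\eta\le1/\varepsilon$, the matrix $(\eta+N)^{-1}$ has cost*
$$c(\eta)=\begin{cases}1,&\eta\ge\sigma,\\ \sigma/\eta,&\varepsilon\sigma\le\eta<\sigma,\\ \sqrt{\sigma/(\varepsilon\eta)},&\eta<\varepsilon\sigma.\end{cases}$$

The proof is in Appendix A. The last case of (b) is where domination is used.

### 3.4 Ingredient 4: Variance control

For the fidelity, the similarity $\Gamma$ can inflate the Frobenius norm of $N(\eta+N)^{-1}$, and with it the variance. Undoing $\Gamma$ exactly for every probe is too expensive, but undoing it crudely is enough.

Put $\nu=\min\{\eta,\sigma\}$. Let $W=I$ for the trace distance and $W=(G+\nu)^{1/2}$ for the fidelity. Let $M_\eta$ be the entrywise real part of $\eta WN(\eta+N)^{-1}W^{-1}$. Then $\operatorname{tr}M_\eta=\Phi(\eta)$. Since $\sqrt{\sigma/\nu}\le c(\eta)$, Lemma 3.4 shows that $M_\eta$ has cost $c(\eta)$.

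**Lemma 3.5** (Splitting). *We have $M_\eta=M'+M''$ with $\|M'\|\le2\eta$, $\|M'\|_1\le2$ and $\|M''\|_F\le2\sqrt\nu$.*

*Proof.* Taking real parts does not increase these norms, so we bound the complex matrices. Let
$$M_0=\eta N_0(\eta+N_0)^{-1}=\eta-\eta^2(\eta+N_0)^{-1}.$$
Then $\|M_0\|\le2\eta$ and $\|M_0\|_1\le\|N_0\|_1\le2$. This settles the trace distance.

For the fidelity, $E=\Gamma W^{-1}$ is a contraction, and the matrix of interest is
$$W\Gamma^{-1}M_0E=M_0E+(W-\Gamma)\,\Gamma^{-1}M_0E .$$
The first term has the bounds required of $M'$. In the second term, $\|W-\Gamma\|\le\sqrt\nu$, and
$$\Gamma^{-1}M_0=(\varepsilon+iJ)\,G^{1/2}\,\eta(\eta+N_0)^{-1}$$
has Frobenius norm at most $2$. ∎

### 3.5 Result: The damped resolvent estimator

> **Algorithm 1.** Damped resolvent estimator
>
> **Input:** Matvec access to $A$ and $B$, and a tolerance $\varepsilon$.
> **Output:** An estimate of $\|H\|_1$.
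>
> 1. Run the preprocessing of Section 3.1.
> 2. For each node $\eta\ge\sigma$ in (2), estimate $\operatorname{tr}M_\eta$ by Hutch++ with rank $r$.
> 3. For each node $\eta<\sigma$, estimate $\operatorname{tr}M_\eta$ with $\lceil\eta/\varepsilon^2\rceil$ Gaussian probes.
> 4. Return the weighted sum in (2), and undo the rescaling.

*Proof of Theorem 3.1(a).* We first bound the error, using Lemma 3.5. If $\eta\ge\sigma$, then
$$\|M_\eta-[\![M_\eta]\!]_r\|_F\le2r^{-1/2}+2\sqrt\sigma,$$
so the expected error at this node is $O(1/r)=O(\varepsilon)$. If $\eta<\sigma$, then $\|M_\eta\|_F\le4\sqrt\eta$, and the expected error is again $O(\varepsilon)$. Solver errors of size $\Lambda^{-a}$ are negligible for large $a$. By Lemma 3.3 and Markov's inequality, the total error is $O(\varepsilon\log\Lambda)$ with probability $0.9$.

There are $O(\log^2\Lambda)$ nodes. Apart from setup and logarithmic factors, one node costs

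- $r$ matvecs if $\eta\ge\sigma$;
- $(1+\eta/\varepsilon^2)\,\sigma/\eta\le1/\varepsilon+\sigma/\varepsilon^2$ if $\varepsilon\sigma\le\eta<\sigma$;
- $(1+\eta/\varepsilon^2)\sqrt{\sigma/(\varepsilon\eta)}\le\sqrt{\sigma n}/\varepsilon+\sigma/\varepsilon^2$ if $\varepsilon/n\le\eta<\varepsilon\sigma$.

Each bound is $O(r)$, because $\sigma=C/r$, $r\ge1/\varepsilon$ and $r^3\ge n/\varepsilon^2$. Running the algorithm with tolerance $c\varepsilon/\log\Lambda$ gives the stated accuracy.

The factorizations take $\tilde O(nr^2)$ operations, and each matvec is accompanied by $O(nr)$ more. ∎

## 4 General trace functionals

We now show that the exponent $1/3$ does not depend on the algebra of these two examples.

**Definition 4.1** (Trace functionals). Fix $k$. A *trace functional* is a real function $F$ on $k$-tuples of psd matrices of any common order such that:

- $F$ is invariant under simultaneous orthogonal conjugation;
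- $F(\mathcal A\oplus\mathcal A')=F(\mathcal A)+F(\mathcal A')$;
- $F(t\mathcal A)=tF(\mathcal A)$ for $t\ge0$, and $|F(\mathcal A)|\le C_F\|\mathcal A\|_1$.

It is *linear* if $F(\mathcal A)=\sum_ic_i\operatorname{tr}A_i$. It is *regular* if, for every $\varepsilon>0$, there are $\delta>0$ and a real noncommutative polynomial $p$ such that the following hold in every order $m$.

- **(R1)** If $\|\mathcal A\|_1,\|\mathcal A'\|_1\le1$ and $\|\mathcal A-\mathcal A'\|_1\le\delta$, then $|F(\mathcal A)-F(\mathcal A')|\le\varepsilon$.
- **(R2)** If $0\preceq A_i\preceq I$ for all $i$, then $|F(\mathcal A)-\operatorname{tr}p(\mathcal A)|\le\varepsilon m$.

**Theorem 4.2** (Cube-root law). *For every trace functional $F$ there is $\varepsilon_F>0$ such that the following hold for each fixed $\varepsilon\in(0,\varepsilon_F]$ as $n\to\infty$.*

*(a) If $F$ is linear, then $Q_F(n,\varepsilon)=O(1)$.*

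*(b) If $F$ is regular, then $Q_F(n,\varepsilon)=\tilde O(n^{1/3})$.*

*(c) If $F$ is not linear, then $Q_F(n,\varepsilon)=\Omega(n^{1/3}/\log^2n)$.*

*(d) If $F$ is discontinuous on the tuples of some fixed order, then $Q_F(n,\varepsilon)=\Omega(n/\log^2n)$.*

*The implied constants depend on $F$ and $\varepsilon$.*

Part (a) follows from Imported Theorem 2.2, and $kn$ matvecs always suffice. Parts (c) and (d) are proved in Section 5.

Part (b) is proved in Appendix B. The idea is that every $A_i$ is dominated by $S=\sum_iA_i$, and is therefore nearly block diagonal with respect to wide logarithmic windows of the spectrum of $S$. On each window, $F$ is close to the trace of a polynomial. The only expensive step is isolating the window.

### 4.1 Case study: Divergences and means

**Proposition 4.3.** *The following are nonlinear regular trace functionals, so each costs $\tilde\Theta(n^{1/3})$ matvecs at small fixed accuracy.*

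1. *The Rényi traces $\operatorname{tr}\big((B^{(1-\alpha)/2z}A^{\alpha/z}B^{(1-\alpha)/2z})^z\big)$ of Audenaert & Datta (2015), for $0<\alpha<1$ and $z\ge1/2$.*
2. *The sum of relative entropies $\sum_i\operatorname{tr}A_i(\log A_i-\log S)$, for $k\ge2$. For $k=2$ this is the Jensen–Shannon divergence, up to scaling and a linear term.*
3. *The state discrimination value $\min\{\operatorname{tr}Y: Y\succeq A_i\text{ for all }i\}$, for $k\ge2$.*

*The traces of the geometric and harmonic means (Kubo & Ando, 1980) are discontinuous trace functionals, and cost $\tilde\Theta(n)$ at small fixed accuracy.*

The verification is in Appendix B.2. The fidelity and the trace of the geometric mean are both jointly concave, and they agree on commuting inputs. Nevertheless, one has exponent $1/3$ and the other has exponent $1$. For several matrices, concavity alone does not guarantee an acceleration.

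## 5 Lower bounds

### 5.1 From algorithms to polynomials

For $|\zeta|=1$, define a law $\mathbb P_\zeta$ on $m\times m$ unitary matrices. Draw a uniform unit vector $u\in\mathbb C^m$, and then draw $U$ uniformly subject to $Uu=\zeta u$. Equivalently, $U$ is a Haar conjugate of $U_0\oplus\zeta$, where $U_0$ is Haar of order $m-1$.

**Lemma 5.1** (One hidden eigenvalue). *Let $q\ge1$, $0<\delta\le1/2$ and $m\ge Cq\log(q/\delta)$. Suppose an algorithm makes $q$ adaptive products with $U$ or $U^*$ and outputs a number in $[-1,1]$. Then its expected output under $\mathbb P_\zeta$ is, uniformly in $\zeta$, within $\delta$ of a trigonometric polynomial of degree at most $Cq\log(1/\delta)$.*

We prove this in Appendix C. The same block $U_0$ can hide many eigenvalues, one at a time, which gives the next result.

**Proposition 5.2** (Estimators yield polynomials). *Let $R\ge1$, let $\mathcal I$ be $[0,R]$ or $[-R,R]$, and let $|f(x)|\le C_0(1+|x|)$ on $\mathcal I$. Let $q\ge1$ and $d\ge2$ be integers, let $0<\varepsilon\le1/2$, and put*
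$$D=\lceil C_1q\log^2(d/\varepsilon)\rceil,$$
*where $C_1$ is large in terms of $C_0$. Assume $DR\le d$.*

*Suppose that $q$ matvecs suffice to estimate $\operatorname{tr}f(Y)$ within $\varepsilon\operatorname{tr}(I+|Y|)$, with probability $2/3$, for all real symmetric $Y$ of order at most $4d$ with spectrum in $\mathcal I$. Then some polynomial $p$ of degree at most $D$ satisfies*
$$|f(x)-p(x)|\le10\varepsilon(1+|x|)\qquad\text{for all }x\in\mathcal I. \tag{3}$$

*Proof.* Suppose there is no such $p$. Any $D+1$ of the constraints (3) confine $p$ to a compact set, so finitely many constraints are already infeasible. Linear programming duality gives a finitely supported signed measure $\gamma$ that annihilates polynomials of degree at most $D$ and satisfies
$$\int(1+|x|)\,d|\gamma|=1,\qquad\int f\,d\gamma>10\varepsilon .$$
Its positive and negative parts have equal mass. Add the same atom at $0$ to each to obtain probability measures $\nu_\pm$ with $\int|x|\,d\nu_\pm\le1$.

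Let $\xi$ be an affine bijection from $[-1,1]$ to $\mathcal I$. Lift $\nu_\pm$ to conjugation-symmetric measures on the unit circle through $x=\xi(\operatorname{Re}\zeta)$. The two lifts agree on trigonometric polynomials of degree at most $D$.

*The two input laws.* Draw $\zeta_1,\dots,\zeta_d$ independently from one of the lifts. Let $U$ be a Haar conjugate of $U_0\oplus\operatorname{diag}(\zeta_1,\dots,\zeta_d)$, where $U_0$ is Haar of order $D$. Let $Y$ be the Hermitian matrix $\xi((U+U^*)/2)$, regarded as a real symmetric matrix of order $2(D+d)\le4d$. This doubles every eigenvalue, so
$$\mathbb E_+\operatorname{tr}f(Y)-\mathbb E_-\operatorname{tr}f(Y)>20d\varepsilon,\qquad \mathbb E_\pm\operatorname{tr}(I+|Y|)\le2D(1+R)+4d\le8d. \tag{4}$$

*Boosting.* We always have $|\operatorname{tr}f(Y)|\le b:=8C_0d^2$. Take the median of $O(\log(b/\varepsilon))$ runs of the algorithm and clip it to $[-b,b]$. For every $Y$, the result $Z$ satisfies
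$$|\mathbb E[Z\mid Y]-\operatorname{tr}f(Y)|\le\varepsilon\operatorname{tr}(I+|Y|)+\varepsilon. \tag{5}$$
Computing $Z$ takes $O(q\log(d/\varepsilon))$ products with $U$ or $U^*$.

*Hybrid argument.* Fix all the $\zeta_j$ except $\zeta_i$. Then $U$ is distributed as $\Omega(U_1\oplus\operatorname{diag}(\zeta_j)_{j\ne i})\Omega^*$, where $U_1\sim\mathbb P_{\zeta_i}$ has order $D+1$ and $\Omega$ is an independent Haar unitary. Treat $\Omega$ as internal randomness and apply Lemma 5.1 to $Z/b$ with $\delta=\varepsilon/(db)$. Our choice of $D$ meets its size requirement and bounds the resulting degree.

Thus the conditional mean of $Z$ is within $\varepsilon/d$ of a trigonometric polynomial of degree at most $D$ in $\zeta_i$. Switching the $d$ laws one at a time gives $|\mathbb E_+Z-\mathbb E_-Z|\le2\varepsilon$.

By (5) and the second part of (4), the two means of $\operatorname{tr}f(Y)$ differ by at most $16d\varepsilon+4\varepsilon$. This contradicts the first part of (4). ∎

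### 5.2 From one matrix to several

Let $F$ be a trace functional. Let $\mathcal X$ and $\mathcal E$ be psd tuples of order $m_0$ with $\|\mathcal X\|_1,\|\mathcal E\|_1\le1$. Given a psd matrix $Y$, set
$$A_i=X_i\otimes I+E_i\otimes Y,\qquad f(x)=F(\mathcal X+x\mathcal E),$$
and pad each $A_i$ with zeros to order $n$.

Diagonalizing $Y$ shows that $F(\mathcal A)=\operatorname{tr}f(Y)$. We also have $\|\mathcal A\|_1\le\operatorname{tr}(I+Y)$, and a matvec with $A_i$ costs $m_0$ matvecs with $Y$. Proposition 5.2 therefore gives (3) on $[0,R]$ for every $1\le R\le d/D$, where
$$d=\lfloor n/(4m_0)\rfloor,\qquad D=O\big(m_0\,Q_F(n,\varepsilon)\log^2\Lambda\big). \tag{6}$$
For fixed $m_0$, the value of $D$ does not depend on $\mathcal X$ or $\mathcal E$. It remains to bound $D$ from below.

*Proof of Theorem 3.1(b).* Take the scalar pairs $\mathcal X=(0,1)$ and $\mathcal E=(1,0)$. Then $f(x)$ is $|x-1|$, $\sqrt x$ or $1+x-2\sqrt x$. The third case reduces to the second by subtracting a polynomial.

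Let $R=d/D$. If $R<2$, then $D\ge cn\ge cr$ and we are done. So assume $R\ge2$ and take $p$ as in (3).

Fix a real even Schwartz function $\psi\ne0$ whose Fourier transform is nonnegative and supported in $1\le|\xi|\le2$. It has two properties:

- $\int P(s/t)\psi(s)\,ds=0$ for every trigonometric polynomial $P$ of degree less than $t$;
- $\int|s|\psi(s)\,ds\ne0$, since the Fourier transform of $|s|$ equals $-2/\xi^2$ away from zero.

Substitute $x(\tau)=R\sin^2(\theta_0+\tau)$, where $x(0)$ is the point at which $f$ is not differentiable. In both cases there is $\beta\ge\sqrt R$ such that, for all real $\tau$,
$$f(x(\tau))=\beta|\tau|+O(R\tau^2),\qquad 1+x(\tau)\le3+2R\tau^2 .$$
The function $p(x(\tau))$ is a trigonometric polynomial of degree at most $2D$. Put $t=\max\{3D,C_2\sqrt R\}$ and integrate $f-p$ at $\tau=s/t$ against $\psi$. By (3),
$$c\sqrt R/t\le CR/t^2+C\varepsilon(1+R/t^2).$$
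For large $C_2$, this yields $\sqrt R/t\le C\varepsilon$. For small $\varepsilon_0$, it follows that $t=3D$, so $D\ge c\sqrt{d/D}/\varepsilon$. Hence $D^3\ge cn/\varepsilon^2$. Now use (6) and $\log\Lambda\le2\log n$. ∎

*Proof of Theorem 4.2(d).* After scaling, there are $\delta_0>0$ and arbitrarily close tuples $\mathcal X,\mathcal X'$ of order $m_0$ and norm at most $1$ whose values differ by at least $2\delta_0$. Adding $\max_i\|X_i-X_i'\|$ to each $X_i$ gives a tuple that dominates both. Its value differs from one of the two values by at least $\delta_0$.

So, for arbitrarily small $\rho>0$, we can choose $\mathcal X$ and $\mathcal E$ with $|f(\rho)-f(0)|\ge\delta_0$. If $D\le d$, then (3) with $R=1$ and Markov's polynomial inequality give
$$\delta_0\le40\varepsilon+CD^2\rho .$$
Letting $\rho\to0$ with $n$ fixed gives a contradiction when $\varepsilon<\delta_0/40$. Hence $D>d$. ∎

*Proof of Theorem 4.2(c).* By (d), we may assume that $F$ is continuous in every order.

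Suppose $F(\mathcal X+2\mathcal E)-2F(\mathcal X+\mathcal E)+F(\mathcal X)=0$ for all psd tuples. Then $F(\mathcal X+j\mathcal E)$ is affine in the integer $j\ge0$. Dividing by $j$ and letting $j\to\infty$ gives $F(\mathcal X+\mathcal E)=F(\mathcal X)+F(\mathcal E)$. So $F$ extends to a linear form in each order. Orthogonal invariance makes this form a combination of traces, and additivity makes the coefficients independent of the order.

Since $F$ is not linear, we can therefore fix $\mathcal X$ and $\mathcal E$ with $\delta_0:=|f(2)-2f(1)+f(0)|>0$.

Let $R=d/D$. If $D^2>R-1$, then $D^3\ge d/2$ and we are done. Otherwise take $p$ from (3) and put $g(x)=(p(x)-p(0))/x$. This polynomial is $O(1)$ on $[1,R]$, and hence on $[0,R]$ by the growth bound. Markov's polynomial inequality gives $|g'|\le CD^2/R$. Since
$$p(2)-2p(1)+p(0)=2(g(2)-g(1)),$$
we obtain $\delta_0\le80\varepsilon+CD^3/d$. For $\varepsilon\le\delta_0/160$, this gives $D^3\ge cd$. ∎

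**Remark 5.3** (Separate access is necessary). Suppose a trace distance algorithm can multiply only by $A-B$, and let $1/n\le\varepsilon\le\varepsilon_0$. Take $A$ and $B$ to be the positive and negative parts of $Y$. Either $D>d$, or Proposition 5.2 applies to $f(x)=|x|$ on $[-R,R]$ with $R=d/D$. In the second case, substitute $x=R\sin(s/t)$ with $t=\max\{3D,C_2\}$ and integrate against $\psi$. This gives
$$cR/t\le CR/t^2+C\varepsilon(1+R/t),$$
so $D^2\ge cn/\varepsilon$. In either case, the algorithm needs $\Omega(\sqrt{n/\varepsilon}/\log^2n)$ products.

## 6 Conclusion

At additive error $\varepsilon\operatorname{tr}(A+B)$, with $1/n\le\varepsilon\le\varepsilon_0$, the fidelity and the trace distance have matvec complexity $\tilde\Theta((n/\varepsilon^2)^{1/3})$. At small fixed accuracy, the same exponent of $n$ governs every nonlinear regular trace functional.

Three questions remain open. The constant in Theorem 4.2(b) can be very large, and the right dependence on $\varepsilon$ is unknown for most of the examples in Proposition 4.3. Our lower bounds do not cover the promise that both traces equal one exactly. Finally, we have not studied Algorithm 1 experimentally or in floating-point arithmetic.

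## AI use statement

This paper, including its proofs, was written by a language model.

## A Proof of Lemma 3.4

Call a quantity *moderate* if it is at most $\Lambda^{O(1)}$. For matrices of moderate norm, cost $c$ is preserved by sums of $\tilde O(1)$ terms and by products of $O(1)$ factors. We need two more rules.

**Lemma A.1** (Large shifts). *Suppose that $X$ can be applied with $O(1)$ matvecs, and that we know $\widehat X$ of rank $O(r)$ with $\|X-\widehat X\|\le\sigma/2$. Let $\eta\ge\sigma$. If $\eta$, $\|X\|$ and $\|(\eta+X)^{-1}\|$ are moderate, then $(\eta+X)^{-1}$ has cost $1$.*

*Proof.* Put $Z=(\eta+X-\widehat X)^{-1}$, so that $(\eta+X)^{-1}=(I+Z\widehat X)^{-1}Z$. A Neumann series with $O(\log\Lambda)$ terms gives an approximation $\widetilde Z$ with any prescribed inverse polynomial accuracy.

The setup forms $\widetilde Z\widehat X$ in factored form with $\tilde O(r)$ matvecs. Woodbury's formula then applies $(I+\widetilde Z\widehat X)^{-1}$ with no further matvecs. The matrix $(I+Z\widehat X)^{-1}=(\eta+X)^{-1}Z^{-1}$ has moderate norm, so the error in $\widetilde Z$ grows by only a moderate factor. ∎

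**Lemma A.2** (Polynomials). *Let $Y=TY_0T^{-1}$ have cost $c$, where $\|Y_0\|\le1$ and $T$ has moderate condition number. Let $\mathcal D$ be the unit disk, or $[-1,1]$ if $Y_0$ is Hermitian. If $p$ has moderate degree $t\ge1$ and is moderate on $\mathcal D$, then $p(Y)$ has cost $ct$.*

*Proof.* On the curve at distance $t^{-2}$ from $\mathcal D$, the resolvent of $Y$ is moderate. So is $p$, by the growth bound. For a sufficiently accurate approximation $\widetilde Y$, Cauchy's formula gives $\|p(\widetilde Y)-p(Y)\|\le\Lambda^{O(1)}\|\widetilde Y-Y\|$. ∎

*Proof of Lemma 3.4(a).* For $\mu\ge\sigma$, Lemma A.1 handles $(G+\mu)^{-1}$. For $\mu<\sigma$, the symmetric contraction $Y=\sigma(G+\sigma)^{-1}$ has cost $1$, and
$$(G+\mu)^{-1}=Y\big(\sigma-(\sigma-\mu)Y\big)^{-1}.$$
The pole of this function of $Y$ lies beyond $1+\mu/\sigma$. Degree $\tilde O(\sqrt{\sigma/\mu})$ therefore suffices, and Lemma A.2 applies.

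For square roots, divide Lemma 3.2 by $x^2$ and substitute $G+\mu$ for $x^2$. Choose $1/h=O(\log\Lambda)$ and moderate $1/a$ and $b$. This expresses $(G+\mu)^{-1/2}$, to any inverse polynomial accuracy, as a combination of $\tilde O(1)$ resolvents with shifts at least $\mu$. Multiplying by $G+\mu$ gives $(G+\mu)^{1/2}$. ∎

*Proof of Lemma 3.4(b).* Substituting $\widehat A$ and $\widehat B$ into the definition of $N$ gives a known matrix of rank $O(r)$ within $\sigma/2$ of $N$. By (1), $\Gamma$ has moderate condition number, so $(\eta+N)^{-1}$ has moderate norm. Lemma A.1 settles the case $\eta\ge\sigma$.

For $\eta<\sigma$, the matrix $Y=\sigma(\sigma+N)^{-1}$ has cost $1$ and is similar through $\Gamma$ to a contraction. Moreover,
$$(\eta+N)^{-1}=\sigma^{-1}\sum_{j\ge0}(1-\eta/\sigma)^jY^{j+1}.$$
Truncate after $\tilde O(\sigma/\eta)$ terms and apply Lemma A.2.

For $\eta<\varepsilon\sigma$, put $\mu=\eta/\varepsilon$ and $Y=K(G+\mu)^{-1}$. Then
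$$\eta+N=(\varepsilon+iY)(G+\mu).$$
By part (a), $Y$ has cost $\sqrt{\sigma/\mu}$. It is similar through $\Gamma^{-1}(G+\mu)^{1/2}$ to
$$(G+\mu)^{-1/2}H(G+\mu)^{-1/2},$$
which is a symmetric contraction by (1). The function $1/(\varepsilon+iy)$ needs degree $\tilde O(1/\varepsilon)$ on $[-1,1]$. Lemma A.2 gives total cost $\varepsilon^{-1}\sqrt{\sigma/\mu}=\sqrt{\sigma/(\varepsilon\eta)}$. ∎

## B Regular functionals

### B.1 Proof of Theorem 4.2(b)

It suffices to achieve an error that is an absolute multiple of $\varepsilon$. Let $S=\sum_iA_i$, with eigenvalues $s_l$. As in Section 3.1, rescale so that $\operatorname{tr}S\in[1/2,1]$. Form a Nyström approximation of $S$ with $r=\lceil n^{1/3}\rceil$ and error at most $\sigma/2$, where $\sigma=C/r$. These steps succeed with probability $0.9$.

**Step 1: Separate the scales.** Take $\delta$ from (R1) and put $L=800k/\delta$. Draw $u$ uniformly from $[0,1]$ and set $b_j=e^{(j+u)L}$ for $j\in\mathbb Z$. For every nonnegative measurable $g$,
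$$\mathbb E\sum_jg(b_j)=\frac1L\int_0^\infty g(t)\,\frac{dt}t. \tag{7}$$

Let $\phi_0$ be the indicator of $(e^{-L},1]$. Put $P_j=\phi_0(S/b_j)$ and $P_{>j}=\sum_{j'>j}P_{j'}$. Since $0\preceq A_i\preceq S$, we can write $A_i=S^{1/2}C_iS^{1/2}$ with $\|C_i\|\le1$. Therefore
$$\|P_{>j}A_iP_j\|_1\le\|P_{>j}S^{1/2}\|_1\,\|S^{1/2}P_j\|\le\sqrt{b_j}\sum_{s_l>b_j}\sqrt{s_l}.$$
By (7), the sum of the right side over $j$ has mean $2\operatorname{tr}S/L$. These blocks and their transposes make up $A_i-\sum_jP_jA_iP_j$. So, with probability $0.99$,
$$\Big\|\mathcal A-\sum_jP_j\mathcal AP_j\Big\|_1\le400k/L=\delta/2 .$$

Let $\mathcal J$ be the set of $O(\log n)$ indices with $\delta/(2n)\le b_j\le e^L$. The higher windows are empty, and the lower ones carry trace at most $\delta/2$. By (R1) and additivity, $F(\mathcal A)$ is within $\varepsilon$ of $\sum_{j\in\mathcal J}F(P_j\mathcal AP_j)$.

**Step 2: Use a polynomial on each scale.** Take $p$ from (R2) with accuracy $\varepsilon e^{-L}$. Since $F(0)=0$, removing the constant term of $p$ at most doubles the error. Applying (R2) on the range of $P_j$ gives
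$$\big|F(P_j\mathcal AP_j)-b_j\operatorname{tr}p(P_j\mathcal AP_j/b_j)\big|\le2\varepsilon e^{-L}b_j\operatorname{rank}P_j\le2\varepsilon\operatorname{tr}(P_jS).$$
These errors sum to at most $2\varepsilon$.

Telescoping each monomial gives a constant $C_p$ such that
$$\|p(\mathcal X)-p(\mathcal X')\|_1\le C_p\|\mathcal X-\mathcal X'\|_1 \tag{8}$$
whenever all the matrices in $\mathcal X$ and $\mathcal X'$ have spectral norm at most $2$.

**Step 3: Replace the projectors by rational filters.** For each $\rho>0$, there is a polynomial $\phi$ in the variable $y=1/(1+x)$ such that
$$\sup_{x\ge0}x\,\phi(x)^2\le2,\qquad\int_0^\infty(\phi-\phi_0)^2\,\frac{dx}x\le\rho^2L .$$
To construct it, approximate $\phi_0$ in $L^2(dx/x)$ by a continuous function $\phi_1$ with $0\le\phi_1\le\phi_0$. Then approximate $\phi_1/(y(1-y))$ uniformly for $y\in[0,1]$ by a polynomial, and multiply by $y(1-y)$. The second error is an arbitrarily small multiple of $x/(1+x)^2$, which gives both bounds.

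Put $T_j=\phi(S/b_j)$. By (7), with probability $0.99$,
$$\sum_j\|(T_j-P_j)S^{1/2}\|_F^2\le100\rho^2,\qquad\text{and hence}\qquad\sum_j\|T_jS^{1/2}\|_F^2\le(1+10\rho)^2 .$$
Write $T_jA_iT_j-P_jA_iP_j=(T_j-P_j)A_iT_j+P_jA_i(T_j-P_j)$. Splitting $A_i=A_i^{1/2}A_i^{1/2}$ and applying Cauchy–Schwarz gives
$$\sum_j\|T_j\mathcal AT_j-P_j\mathcal AP_j\|_1\le10\rho(2+10\rho).$$
Also $\|T_jA_iT_j\|\le2b_j$. Choose $\rho\le1/10$ small in terms of $C_p$ and $\varepsilon$. By (8), the matrix
$$M=\sum_{j\in\mathcal J}b_j\,p(T_j\mathcal AT_j/b_j)$$
satisfies $|\operatorname{tr}M-F(\mathcal A)|\le4\varepsilon$ and $\|M\|_F\le\|M\|_1\le4C_p$.

**Step 4: Estimate the trace.** A number of probes independent of $n$ estimates $\operatorname{tr}M$ within $\varepsilon$ with probability $0.99$. Each $T_j$ is a fixed polynomial in $b_j(S+b_j)^{-1}$, and $b_j\ge\delta/(2n)$. By Lemma 3.4(a), $M$ has cost $O(\sqrt{n/r})$. The total is $\tilde O(r+\sqrt{n/r})=\tilde O(n^{1/3})$ matvecs. ∎

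### B.2 Proof of Proposition 4.3

Invariance, additivity and homogeneity follow from the definitions, and nonlinearity is visible on scalars. For items 1–3, boundedness follows from (R1) and homogeneity.

Call an expression *elementary* if it is built from the $A_i$ by linear combinations, products and continuous functions of symmetric subexpressions. By the Weierstrass theorem and induction, an elementary expression is a limit of polynomials in spectral norm, uniformly over psd contractions of all orders. Its trace therefore satisfies (R2). This covers items 1 and 2, since the latter equals $\sum_i\operatorname{tr}A_i\log A_i-\operatorname{tr}S\log S$.

**Item 1.** In terms of Schatten norms, the functional is $\|A^aB^b\|_{2z}^{2z}$, where $a=\alpha/2z$ and $b=(1-\alpha)/2z$. Condition (R1) follows from Hölder's inequality and the bound
$$\|A^a-A'^a\|_{1/a}\le\|A-A'\|_1^a,$$
which holds for psd matrices and $0<a\le1$ (Ando, 1988).

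**Item 2.** When $\operatorname{tr}S=1$, the functional is minus the conditional entropy of a $k$-valued label given a quantum system. Alicki & Fannes (2004) give a trace-norm modulus of continuity for conditional entropy that depends only on $k$. This conditional entropy lies in $[0,\log k]$, so homogeneity extends the estimate to (R1).

**Item 3.** By semidefinite duality (Yuen et al., 1975), the value is the maximum of $\sum_i\operatorname{tr}A_iM_i$ over psd $M_i$ summing to $I$. It is thus $1$-Lipschitz, which gives (R1). An optimal $Y^\star$ equals $\sum_iA_iM_i$ for optimal $M_i$, so $\|Y^\star\|\le k$ when the inputs are contractions.

For (R2), the value also equals
$$\min_Y\ \operatorname{tr}Y+\sum_i\operatorname{tr}(A_i-Y)_+ ,$$
because $Y+\sum_i(A_i-Y)_+$ is always feasible. Replace $x_+$ by a convex function within $\rho$ of it whose derivative is $\rho^{-1}$-Lipschitz. The objective becomes convex and $(k/\rho)$-smooth in Frobenius norm.

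Run $t$ steps of gradient descent from $Y=0$ with step size $\rho/k$. Comparing with $Y^\star$, the smoothed objective is then within $(k\rho+k^3/(2\rho t))m$ of the true value. It is also the trace of an elementary expression, so (R2) holds.

**Means.** Both means lie between $0$ and $(A+B)/2$, so their traces are bounded as required. For unit vectors $u\ne\pm v$ in $\mathbb R^2$, both vanish on the pair $(uu^\top,vv^\top)$. Both equal $uu^\top$ when $v=u$, so they are discontinuous. ∎

## C Proof of Lemma 5.1

### C.1 The likelihood of a transcript

By averaging over the random seed, we may assume that the algorithm is deterministic. We may also assume $m\ge\max\{2q,16\}$.

Each query reveals a pair $(v,w)$ with $Uv=w$. After orthogonalizing and padding the queries, the transcript after $j$ steps consists of matrices $V,W\in\mathbb C^{m\times j}$ with orthonormal columns and $UV=W$. Write $V^\perp$ and $W^\perp$ for the orthogonal complements of their ranges. The next query is $Uv$ for a unit vector $v\in V^\perp$, or $U^*w$ for a unit vector $w\in W^\perp$.

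By invariance, a Haar unitary conditioned on the transcript is uniform among the unitaries consistent with it. The same holds under $\mathbb P_\zeta$ when we also condition on $u$.

Put $T=V^*W$ and $\chi(z)=\det(I-zT)$. For a unit vector $y\in V^\perp$, define
$$\Delta(\zeta)=\det\big[(I-\zeta T^*)(I-\bar\zeta T)+W^*yy^*W\big]=|\chi(\bar\zeta)|^2\big(1+\|(I-\zeta T^*)^{-1}W^*y\|^2\big). \tag{9}$$
The second form holds whenever $\chi(\bar\zeta)\ne0$. The first shows that $\Delta$ is a trigonometric polynomial of degree at most $j$.

Let $\mathbb Q$ be the joint law of the transcript for Haar $U$ and a uniform unit vector $y\in V^\perp$. It does not depend on $\zeta$.

**Lemma C.1** (Exact likelihood). *Fix $\zeta$ and $j\le q$.*

*(a) Under $\mathbb Q$, the variable $|\chi(\bar\zeta)|$ is distributed as $\prod_{i=0}^{j-1}|1-a_i|$. The $a_i$ are independent, and $a_i$ is a coordinate of a uniform unit vector in $\mathbb C^{m-i}$.*

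*(b) Under $\mathbb P_\zeta$, let $y$ be the normalized projection of $u$ onto $V^\perp$. The joint law of the transcript and $y$ has density $1/\Delta(\zeta)$ with respect to $\mathbb Q$.*

*Proof.* Replacing $U$ by $\bar\zeta U$ reduces to $\zeta=1$. We use induction on $j$, the case $j=0$ being immediate. By the induction hypothesis, $I-T$ is almost surely invertible under both laws.

A fixed vector of $U$ satisfies $V^*u=W^*u$. Hence $u$ is the normalization of $y+V\alpha$, where $\alpha=(I-T^*)^{-1}W^*y$. The claimed density is therefore
$$|\det(I-T)|^{-2}\,\|P_{V^\perp}u\|^2. \tag{10}$$

*Reduction to a first query.* Define $\Theta:W^\perp\to V^\perp$ by
$$\Theta g=g+(W-V)\alpha_g,\qquad \alpha_g=(I-T)^{-1}V^*g .$$
The identity $\Theta g+V\alpha_g=g+W\alpha_g$ shows that $\Theta$ is an isometry. The map $U\mapsto U'=\Theta U|_{V^\perp}$ identifies the consistent unitaries with the unitary group of $V^\perp$, and $Uu=u$ is equivalent to $U'y=y$.

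Moreover, $\Theta P_{W^\perp}u=P_{V^\perp}u$. Both (10) and the reference law are thus symmetric in $V$ and $W$, and it suffices to treat a forward query $v$.

That query is equivalent to observing $w'=U'v$. With $a=v^*w'$, the Schur complement formula shows that $\det(I-T)$ is multiplied by $1-a$. Under the Haar law, $w'$ is uniform on the unit sphere of $V^\perp$. This proves (a).

*The first query.* For (b), the induction hypothesis lets us factor out the density (10). We may then take $y$ uniform in $V^\perp$, which has dimension $m'=m-j\ge3$, and $U'$ uniform subject to $U'y=y$.

Write $y=y_1v+\beta\omega$, where $\beta=(1-|y_1|^2)^{1/2}$ and $\omega\perp v$ is a unit vector. The vector $\omega$ is uniform, and it is the new $y$ after this step. Condition on $\omega$, and let $P$ project onto the plane spanned by $v$ and $\omega$.

Choose the unit vector $z\perp y$ in this plane with $v=(y^*v)y+\beta z$. The complex line spanned by $z$ has density proportional to $\beta^{2(m'-2)}$ relative to the uniform law on lines. Given $y$, the number $\tau=z^*U'z$ has density proportional to $(1-|\tau|^2)^{m'-3}$ on the unit disk. Furthermore,
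$$Pw'-v=\beta(\tau-1)z,\qquad 1-\|Pw'\|^2=\beta^2(1-|\tau|^2).$$

Up to a constant, Lebesgue measure at a point $x\in\mathbb C^2$ is $\|x\|^2$ times the product of the uniform law on lines and area on the line. Passing from $\tau$ to area on the line contributes a factor $\beta^{-2}$ to the density. Hence $Pw'$ has density proportional to
$$\frac{\beta^{2(m'-3)}(1-|\tau|^2)^{m'-3}}{\|Pw'-v\|^2}=\frac{(1-\|Pw'\|^2)^{m'-3}}{\|Pw'-v\|^2}.$$

The numerator is proportional to the density of $Pw'$ for uniform $w'$. Under both laws, the direction of $(I-P)w'$ is conditionally uniform. So $w'$ has density proportional to $\|Pw'-v\|^{-2}$ relative to the uniform law. The constant of proportionality is $1$, by the mean value property of $x\mapsto\|x-v\|^{-2}$, which is harmonic in the open unit ball of $\mathbb R^4$.

Finally, $|1-a|=\beta\|Pw'-v\|$, so this density equals $\beta^2/|1-a|^2$. That is exactly the factor by which (10) changes in this step. ∎

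### C.2 Approximating the likelihood

Take $j=q$. We show that $\Delta$ is bounded above and below on the whole circle with high $\mathbb Q$-probability.

**The determinant.** Let $a$ be a coordinate of a uniform unit vector in $\mathbb C^{m'}$. For $|s|\le m'/4$, the binomial series and Gauss's summation formula give
$$\mathbb E|1-a|^{2s}=\frac{\Gamma(m')\,\Gamma(m'+2s)}{\Gamma(m'+s)^2}\le e^{Cs^2/m'},$$
where $\Gamma$ now denotes the gamma function. By Lemma C.1(a),
$$\mathbb E_{\mathbb Q}|\chi(\bar\zeta)|^{2s}\le e^{Cs^2q/m}\qquad\text{for }|s|\le m/8. \tag{11}$$

Fix a grid of $100q$ equally spaced points on the circle. Apply (11) with $s=\pm cm/q$ and take a union bound. Except with probability $Cqe^{-cm/q}$, we have $|\chi|^2\in[0.9,1.1]$ on the grid. Bernstein's inequality for $|\chi|^2-1$ then gives $|\chi|^2\in[0.8,1.2]$ on the whole circle.

**The second factor.** Condition on such a transcript. The second factor in (9) is $1+y^*\Xi y$ for a psd matrix $\Xi$ on $V^\perp$. Since $W^*P_{V^\perp}W=I-T^*T$,
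$$\operatorname{tr}\Xi=\operatorname{tr}\big[(I-\zeta T^*)^{-1}(I-T^*T)(I-\bar\zeta T)^{-1}\big]=q-2\operatorname{Re}\frac{\bar\zeta\chi'(\bar\zeta)}{\chi(\bar\zeta)}\le4q .$$
The last step uses Bernstein's inequality for $\chi$.

Each coordinate of $y$ satisfies $\mathbb E|y_i|^{2\ell}\le\ell!/(m-q)^\ell$. By convexity, $\mathbb E(y^*\Xi y)^\ell\le(8q\ell/m)^\ell$. Taking $\ell=\lfloor m/(8eq)\rfloor$ shows that $y^*\Xi y>1$ with probability at most $e^{-\ell}$.

A second union bound gives $\Delta\le2.2$ on the grid, and Bernstein's inequality gives $\Delta\le3$ everywhere. Thus the event
$$\mathcal G=\{0.8\le\Delta(\zeta)\le3\text{ for all }|\zeta|=1\}$$
satisfies $\mathbb Q(\mathcal G^c)\le Cqe^{-cm/q}$.

**The polynomial.** Let $Z\in[-1,1]$ be the algorithm's output. By Lemma C.1(b), its mean under $\mathbb P_\zeta$ is $\mathbb E_{\mathbb Q}[Z/\Delta(\zeta)]$.

We have $\Delta(\zeta)\ge|\chi(\bar\zeta)|^2$. By Cauchy–Schwarz and (11) with $s=-2$, the event $\mathcal G^c$ contributes at most $C\,\mathbb Q(\mathcal G^c)^{1/2}$ to this mean. The assumption on $m$ makes this at most $\delta/2$.

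On $\mathcal G$, we have $|1-\Delta/2|\le0.6$. So, for some $t=O(\log(1/\delta))$, the remaining contribution is within $\delta/2$ of
$$\mathbb E_{\mathbb Q}\Big[\frac{Z\,\mathbf 1_{\mathcal G}}2\sum_{i=0}^{t}\big(1-\Delta(\zeta)/2\big)^i\Big].$$
None of $\mathbb Q$, $\mathcal G$ and $Z$ depends on $\zeta$. This expression is therefore a trigonometric polynomial of degree at most $qt$, which proves Lemma 5.1. ∎
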